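# Masking Proofs from the Perceived Information: Certifying Circuits with Independent Leakages against Models of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security proofs for masking need an upper bound on the *Mutual Information* (MI) leaked by each operation. With high-dimensional leakages, evaluators usually obtain only a lower bound, the *Perceived Information* (PI) of a model. We show that the PI of suitably built models can replace the MI in these proofs, with an exponentially small error. We assume that the operations leak independently, that the evaluator can choose their inputs, and that the adversary processes each trace with a test of bounded description length. The leakage distributions are otherwise arbitrary. The evaluator outputs a model for each operation and a hypothetical device whose operations leak at most $\varepsilon$ bits more than the PI of these models. With high probability, this device simulates every $s$-bit test of the whole trace with error $2^{-\lambda}$, for any circuit. The number of measurements is linear in $s$ and polynomial in $\lambda$, $1/\varepsilon$, the circuit size, the field size and the leakage dimension. Polynomially many measurements can therefore certify that a masked circuit resists attacks that sum bounded-size scores over exponentially many traces. A variant certifies random probing parameters, with an optimal leading term of order $s/\varepsilon^2$. These results concern data complexity: the evaluator is not computationally efficient.

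## 1 Introduction

**State-of-the-art.** Masking promises security against far more traces than any laboratory can collect. The promise rests on proofs of the following form: if the operations of a circuit leak independently, and each leaks little information, then the secret leaks exponentially little [24, 7, 8, 21]. To apply such a proof to a chip, one must measure the leakage of each operation and bound it from above (see [2] for a methodology).

The leakage distributions are unknown, so this is a problem of leakage certification [10]. Bronchain, Hendrickx, Massart, Olshevsky and Standaert [4] gave the first quantitative answer. They proved that the PI [25] of any model is at most the MI, and that the Hypothetical Information of the empirical distribution (eHI) is at least the MI in expectation. They also observed that the eHI becomes loose as the dimension grows. For high-dimensional leakages, the only usable bound thus points in the wrong direction.

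Masure et al. [20] then showed that the Hypothetical Information (HI) of a parametric model is not an upper bound in general. They introduced the training information, which bounds the best PI in a model family up to an error that is polynomially small in the number of traces. Applied to a whole masked trace, it cannot reach exponentially small values. Applied to one operation, it bounds a quantity that masking proofs do not accept as input. Chowdhury et al. [5] use a consistent estimator of the MI, but consistency gives no upper bound at a fixed sample size.

This leaves a basic question. *Suppose that the evaluator's models extract little information from each operation. Can a model of the whole trace, trained without any limit on data or time, still break the masked circuit?*

**Contribution.** We show that it cannot, provided its size is bounded and the evaluator's models are built as described below. Consider $w$ independently leaking operations, each with $Q$ possible inputs that the evaluator can choose, and each with an arbitrary $\ell$-bit leakage. Fix any family of $2^s$ tests of the whole trace. Our evaluator uses

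$$n=\mathrm{poly}(Q/\varepsilon)\cdot\Big(s+\tilde O\big(w\ell^2(w+\lambda+\log(1/\delta))\big)\Big)$$

measurements per operation and input. It outputs models $\mathsf m_i$ and hypothetical leakage channels $V_i$. With probability $1-\delta$, the following two properties hold (Theorem 1).

– Every test of the family can be simulated from the hypothetical leakages with error $2^{-\lambda}$, for all values of the $w$ inputs.

– The HI of each $V_i$ exceeds the PI of $\mathsf m_i$ on the real device by at most $\varepsilon$.

The statistical error $\varepsilon$ is added to the leakage of each operation, *before* masking amplifies the noise. Only $2^{-\lambda}$ is added afterwards. The certificate does not depend on how the operations are wired together.

Section 4 derives three consequences: random probing secure circuits are secure against these tests once the PI of each $\mathsf m_i$ is small, the PI is amplified exponentially by masking, and the bounds extend to attacks that sum scores over many traces.

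Theorem 2 certifies random probing parameters directly, and Proposition 1 shows that its leading term $s/\varepsilon^2$ is optimal. We also show that the bound on the model size, the independence assumption, and some restriction on how traces are combined are all necessary. In particular, we do not upper bound the true MI.

The proof starts from the fact behind the eHI bound: the empirical distribution is unbiased. The real device is therefore an exact mixture of empirical devices, each with a short description. We build a hypothetical device that simulates *without any error* all the empirical devices close to the measured one. Concentration of measure then shows that it simulates all but a $2^{-\lambda}$ fraction of the mixture.

**Related works.** Replacing a variable that is hard to predict by a truly noisy one is the subject of the hardcore lemma [15] and of pseudoentropy characterizations [29, 14]. Lemma 3 is a version of these known results. We prove it by maximum entropy duality [6], which is also used for this purpose in [13].

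For products of distributions, the closest works are those of Maurer and Tessaro [22], Marcussen, Putterman and Vadhan [18], Dwork and Tankala [9], and Steinberger and Zhang [27]. The last one samples sections of a distinguisher and decomposes their acceptance probabilities in a zonotope. Our Lemma 4 uses the same step, which is in the spirit of Levin's proof of the XOR lemma [17]. In these reductions, an error $\gamma$ requires single-factor tests of size polynomial in $1/\gamma$. For $\gamma=2^{-\lambda}$, this leads to exponentially large models and sample sizes. Ours are polynomial in $\lambda$, at the price of a running time exponential in $w$.

A logarithmic dependence on $1/\gamma$ was known in two special cases. Geier [11] obtains it for a bound on the distinguishing advantage of a product, which grows with the number of factors. List decoding gives it for the XOR of a Boolean function under a known input distribution [28, 16]. Neither case covers unknown channels combined by an arbitrary circuit.

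## 2 Notations and background

**Channels and tests.** Intermediate values lie in a set $\mathcal X$ of size $Q\ge2$. Leakages lie in $\mathcal L=\{0,1\}^\ell$, so $\ell$ is the number of time samples multiplied by their resolution. A *channel* $W$ gives a distribution $W(\cdot|x)$ on a finite set for each $x\in\mathcal X$. A *test* is a function with values in $[0,1]$, read as an acceptance probability. We write

$$(Wg)(x)=\sum_l W(l|x)\,g(l),\qquad Z(W)=\{Wg: g\text{ a test}\}\subseteq[0,1]^{\mathcal X}.$$

We denote statistical distance by $\mathrm{SD}$, and the largest distance between two distributions $W(\cdot|x)$ and $W(\cdot|x')$ by $\Delta(W)$. The notation $\tilde O$ hides factors polylogarithmic in the parameters.

**Information metrics.** Let $X$ be uniform and $L\sim W(\cdot|X)$. For a model $\mathsf m(x|l)$, set

$$\mathrm{MI}(W)=\log_2Q-\mathrm H(X|L),\qquad \mathrm{PI}(W;\mathsf m)=\log_2Q+\mathsf E\log_2\mathsf m(X|L).$$

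We have $\mathrm{PI}(W;\mathsf m)\le\mathrm{MI}(W)$ by Gibbs' inequality [4, Theorem 3]. When a channel $V$ is a hypothesis made by the evaluator, we write $\mathrm{HI}(V)$ for $\mathrm{MI}(V)$.

**Devices.** A *device* is a tuple of channels $\mathbf W=(W_1,\dots,W_w)$. On intermediate values $\mathbf x\in\mathcal X^w$, it outputs a trace of independent leakages $L_i\sim W_i(\cdot|x_i)$. This is the independence assumption of masking proofs. For a test $f$ of the trace, $(\mathbf Wf)(\mathbf x)$ is its acceptance probability.

**Adversaries and simulation.** We fix a set $\mathcal F$ of at most $2^s$ tests on $\mathcal L^w$ before any measurement is taken. An example is the set of all circuits or neural networks with an $s$-bit description. The adversary may choose a test with full knowledge of the device, and its running time is unrestricted.

A device $\mathbf V$ *simulates* $\mathbf W$ *with error* $\gamma$ if for every $f\in\mathcal F$ there is a test $\tilde f$, of any complexity, such that

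$$\big|(\mathbf Wf)(\mathbf x)-(\mathbf V\tilde f)(\mathbf x)\big|\le\gamma\quad\text{for all }\mathbf x\in\mathcal X^w.\tag{1}$$

Throughout, $\gamma=2^{-\lambda}$ with $\lambda\ge1$, and $\varepsilon,\delta\in(0,1/2]$.

**Sampling process.** The profiling set $\tau=(\tau_1,\dots,\tau_w)$ contains $n$ independent samples of $W_i(\cdot|x)$ for every $i$ and $x$. It is an array of $N=wQn$ leakages. Any array $\sigma$ of this shape defines empirical channels $W_i^\sigma$ and an empirical device $\mathbf W^\sigma$. If $\sigma$ is distributed as $\tau$, these channels are independent and unbiased. Hence

$$\mathbf Wf=\mathsf E_\sigma\,\mathbf W^\sigma f.\tag{2}$$

The *distance* between two arrays is the number of entries in which they differ.

**Other useful facts.**

• *Bounded differences* [23]. Suppose a function $\phi$ of $N$ independent variables changes by at most $c$ when one variable changes. Then each of the events $\phi\ge\mathsf E\phi+t$ and $\phi\le\mathsf E\phi-t$ has probability at most $\exp(-2t^2/(Nc^2))$. For averages, this is Hoeffding's inequality.

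• *Membership in $Z(V)$.* Let $V_v=(V(v|x))_x$. For non-negative vectors $\alpha,\beta$, optimizing the test at each output gives

$$R_V(\alpha,\beta):=\sum_v\min(\alpha\cdot V_v,\beta\cdot V_v)=\min_{z\in Z(V)}\big(\alpha\cdot z+\beta\cdot(\mathbf 1-z)\big).\tag{3}$$

The set $Z(V)$ is compact and convex. By separation, $u\in Z(V)$ as soon as $\alpha\cdot u+\beta\cdot(\mathbf 1-u)\ge R_V(\alpha,\beta)$ for all $\alpha,\beta\ge0$ with disjoint supports.

• *Random probing.* The channel $\mathrm{RP}_p$ outputs $x$ with probability $p$ and $\bot$ otherwise. The set $Z(\mathrm{RP}_p)$ consists of the $u\in[0,1]^{\mathcal X}$ with $\max u-\min u\le p$. Necessity is clear. For sufficiency, choose $g(\bot)$ such that $(1-p)g(\bot)=\min(\min u,1-p)$. What remains of each $u_x$ then lies in $[0,p]$.

## 3 Theoretical bounds for a hypothetical device

### 3.1 Technical lemmas

The first lemma turns Equation 2 into a guarantee with exponentially small error. It is an application of the blowing-up phenomenon [19]. Given a finite set $\mathbb V$ of channels, define

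$$\Lambda=\ln\frac{2|\mathbb V|^w}{\gamma\delta},\qquad r=\big\lceil\sqrt{N\Lambda}\,\big\rceil.\tag{4}$$

**Lemma 1.** *With probability at least $1-\delta/2$ over $\tau$, the following holds for every $\mathbf V\in\mathbb V^w$. If $\mathbf V$ simulates $\mathbf W^\sigma$ with error $0$ for all $\sigma$ within distance $r$ of $\tau$, then $\mathbf V$ simulates $\mathbf W$ with error $\gamma$.*

*Proof.* Fix $\mathbf V$. Let $\mathcal A$ be the set of arrays $\sigma$ for which $\mathbf V$ does not simulate $\mathbf W^\sigma$ with error $0$.

Suppose first that $\Pr(\mathcal A)\le\gamma$, and let $f\in\mathcal F$. For $\sigma\notin\mathcal A$, take a test $\tilde f^\sigma$ with $\mathbf V\tilde f^\sigma=\mathbf W^\sigma f$. For $\sigma\in\mathcal A$, set $\tilde f^\sigma=0$. By Equation 2, the test $\tilde f=\mathsf E_\sigma\tilde f^\sigma$ satisfies Equation 1. So the conclusion holds for $\mathbf V$.

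Suppose now that $\Pr(\mathcal A)>\gamma$, and let $\phi$ be the distance from $\tau$ to $\mathcal A$. Bounded differences give $\gamma<\Pr(\phi=0)\le\exp(-2(\mathsf E\phi)^2/N)$, which bounds $\mathsf E\phi$. Put $\delta'=\delta/(2|\mathbb V|^w)$. A second application shows that, except with probability $\delta'$,

$$\phi\le\sqrt{\tfrac N2\ln\tfrac1\gamma}+\sqrt{\tfrac N2\ln\tfrac1{\delta'}}\le\sqrt{N\Lambda}\le r.$$

In that case the hypothesis fails for $\mathbf V$. A union bound over $\mathbb V^w$ ends the proof. □

Lemma 1 calls for exact simulation and for a small set $\mathbb V$. The next lemma provides both. The difficulty lies at the boundary of the cube, where an acceptance probability of exactly $0$ or $1$ must be reproduced. We write $h$ for the binary entropy and $|c|$ for the sum of the entries of $c$.

**Lemma 2.** *Let $\rho\in(0,1/2]$ and $\eta=\rho^4/(2Q^4)$. There is a finite set $\mathbb V$ of channels, one of which reveals its input, such that $\log|\mathbb V|$ and the numbers of outputs are $\mathrm{poly}(Q/\rho)$, and with the following property. For every channel $U$, some $V\in\mathbb V$ satisfies:*

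*(i) $\mathrm{MI}(V)\le\mathrm{MI}(U)+\rho+h(\rho)+3\rho\log_2Q$;*

*(ii) $Z(V)$ contains every $u\in[0,1]^{\mathcal X}$ within $\ell_\infty$-distance $\eta$ of $Z(U)$.*

*Proof. Sampling.* Let $L$ be the output of $U$ on a uniform input $X$, and let $a_x=Q\Pr(X=x|L)$. The random vector $a$ satisfies $|a|=Q$ and $\mathsf Ea=\mathbf 1$. Put $\mathcal H(c)=\frac1Q\sum_xc_x\log_2(|c|/c_x)$. Then

$$R_U(\alpha,\beta)=\mathsf E\min(\alpha\cdot a,\beta\cdot a),\qquad \mathrm H(X|L)=\mathsf E\,\mathcal H(a).$$

On the set $|\alpha|+|\beta|\le1$, the function $\min(\alpha\cdot a,\beta\cdot a)$ takes values in $[0,Q]$ and is $Q$-Lipschitz for the $\ell_1$ norm. This set has an $\eta/(3Q)$-net of size $O(Q/\eta)^{2Q}$. Draw $T=O(Q^3\eta^{-2}\log(Q/\eta))$ independent copies of $a$, where $T$ does not depend on $U$. By Hoeffding's inequality and a union bound, some outcome $a^1,\dots,a^T$ satisfies

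$$\frac1T\sum_ta^t_x\le1+\eta\ \text{ for all }x,\qquad\frac1T\sum_t\mathcal H(a^t)\ge\mathrm H(X|L)-\rho,$$

and, using homogeneity, for all $\alpha,\beta\ge0$,

$$\frac1T\sum_t\min(\alpha\cdot a^t,\beta\cdot a^t)\le R_U(\alpha,\beta)+\eta(|\alpha|+|\beta|).\tag{5}$$

*Rounding and pruning.* Round each entry of $a^t$ down to a multiple of $\rho$, and call the result $c^t$. As long as some pair $x\ne x'$ lies in the support of at least one but fewer than $\rho T/Q^2$ vectors $c^t$, set these vectors to zero. Each pair is treated at most once, so at most $\rho T$ vectors are removed.

Let $V$ have the $T$ columns $V_t=(1-\rho)c^t/T$. Their sum is at most $(1-\rho)(1+\eta)\le1$ in each coordinate. On input $x$, give the remaining probability to a new output that reveals $x$. Let $\mathbb V$ be the set of all channels of this form, with the entries of the $c^t$ being multiples of $\rho$ in $[0,Q]$. It has at most $(Q/\rho+1)^{QT}$ members, each with $T+Q$ outputs. The member with all $c^t=0$ reveals its input.

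*Proof of (i).* If $c^t$ was not removed, the distribution $a^t/Q$ is a mixture of $c^t/|c^t|$ and of another distribution, which has weight at most $\rho$. Hence

$$\mathcal H(a^t)\le\mathcal H(c^t)+h(\rho)+\rho\log_2Q.$$

The conditional entropy of $X$ given the output of $V$ is $\frac{1-\rho}T\sum_t\mathcal H(c^t)$. The removed vectors and the factor $1-\rho$ each cost at most $\rho\log_2Q$. This gives (i).

*Proof of (ii).* Define $R_c(\alpha,\beta)=\frac1T\sum_t\min(\alpha\cdot c^t,\beta\cdot c^t)$. Fix $\alpha,\beta\ge0$ with disjoint supports and put $R=R_c(\alpha,\beta)$. The revealing outputs contribute nothing to Equation 3, so $R_V(\alpha,\beta)=(1-\rho)R$. Let

$$C_0=Q^2R/\rho^2,\qquad C=QC_0/\rho,$$

and let $\alpha',\beta'$ be $\alpha,\beta$ with their entries capped at $C$. We claim that $R_c(\alpha',\beta')=R$.

Suppose that $x\neq x'$ lie in the support of one vector. They then lie in the support of at least $\rho T/Q^2$ vectors. Non-zero entries are at least $\rho$, so each of these vectors contributes at least $\rho\min(\alpha_x,\beta_{x'})/T$ to $R$. Hence $\min(\alpha_x,\beta_{x'})\le C_0$. This also holds for $x=x'$, since the supports of $\alpha$ and $\beta$ are disjoint.

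On the support of a given $c^t$, one of $\alpha$ and $\beta$ is therefore bounded by $C_0$. Say it is $\beta$. Then $\beta'\cdot c^t=\beta\cdot c^t\le QC_0$. If $\alpha\le C$ on this support, nothing changes. Otherwise

$$\alpha\cdot c^t\ge\alpha'\cdot c^t\ge\rho C=QC_0,$$

and the minimum is $\beta\cdot c^t$ both before and after capping. This proves the claim.

Now let $u$ be as in (ii). We use in turn that $u\in[0,1]^{\mathcal X}$, then Equation 3, and then Equation 5 with $c^t\le a^t$:

$$\begin{aligned}\alpha\cdot u+\beta\cdot(\mathbf1-u)&\ge\alpha'\cdot u+\beta'\cdot(\mathbf1-u)\\&\ge R_U(\alpha',\beta')-\eta(|\alpha'|+|\beta'|)\\&\ge R_c(\alpha',\beta')-2\eta(|\alpha'|+|\beta'|)\\&\ge R-2\eta QC=(1-\rho)R=R_V(\alpha,\beta).\end{aligned}$$

Hence $u\in Z(V)$. □

The third lemma links the HI and the PI of a single operation. Let $\mathcal G$ be a finite set of tests on $\mathcal L$ containing the constant $1$. Let $\theta\in(0,1]$, $A=Q^2\ln Q/\theta$, and let $k\ge1$ be an integer. An *atom* is either the zero function or a function $(x,l)\mapsto\pm g(l)\mathbb 1[x=x']$ with $g\in\mathcal G$ and $x'\in\mathcal X$. We denote by $\mathcal M(\mathcal G)$ the family of models

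$$\mathsf m(x|l)\propto\exp\Big(\frac Ak\sum_{t=1}^ke_t(x,l)\Big),\qquad e_1,\dots,e_k\text{ atoms}.$$

It has at most $(3Q|\mathcal G|)^k$ members. Each satisfies $\ln\mathsf m\ge-A-\ln Q$, and so $\log_2\mathsf m\in[-3A,0]$.

**Lemma 3.** *For every channel $W$ with outputs in $\mathcal L$, there are a channel $U$ with outputs in $\mathcal L$ and a model $\mathsf m\in\mathcal M(\mathcal G)$ such that*

$$\|Ug-Wg\|_\infty\le\theta\ \text{ for all }g\in\mathcal G,\qquad\mathrm{MI}(U)\le\mathrm{PI}(W;\mathsf m)+A^2/k.$$

*Proof.* We work in nats. Put $\xi=\theta/Q$. Consider the models proportional to $\exp S(x,l)$, where $S(x,l)=\beta_x+\sum_g\alpha_{x,g}g(l)$ has real coefficients. We maximize $J=\mathrm{PI}-\xi\|\alpha\|_1$.

Adding a constant to $\beta$ changes nothing, so we may take $\min\beta=0$. We have $J(0,0)=0$. If $J\ge0$, then $\|\alpha\|_1\le\ln Q/\xi=A/Q$. Considering an input with $\beta_x=0$ also gives $0\le\mathrm{PI}\le\ln Q+(A/Q-\max\beta)/Q$. The set $\{J\ge0\}$ is thus compact, and the maximum is attained at some $S^*$ with model $\mathsf m^*$.

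Let $D_x=\mathbb 1[X=x]-\mathsf m^*(x|L)$. Optimality with respect to $\beta_x$, to $\alpha_{x,g}$, and to a common scaling of all coefficients gives

$$\mathsf ED_x=0,\qquad|\mathsf E\,g(L)D_x|\le\xi,\qquad\mathsf E\sum_xD_xS^*(x,L)=\xi\|\alpha\|_1\ge0.$$

Define $U(l|x)=Q\Pr(L=l)\,\mathsf m^*(x|l)$. By the first relation, $U$ is a channel. Its output has the distribution of $L$, and its posterior is $\mathsf m^*$. By the second relation, $\|Ug-Wg\|_\infty\le Q\xi=\theta$. Since $\sum_xD_x=0$, the third gives

$$\mathrm{PI}(W;\mathsf m^*)-\mathrm{MI}(U)=\mathsf E\sum_xD_x\ln\mathsf m^*(x|L)=\mathsf E\sum_xD_xS^*(x,L)\ge0.$$

It remains to sparsify $S^*$, which we do by Maurey's sampling argument. We have $\mathsf m^*(x|l)\ge e^{\beta_x-\beta_{x'}-A/Q}\,\mathsf m^*(x'|l)$ for all $l$, and all the $\mathsf m^*(x|L)$ have the same mean. Hence $\max\beta\le A/Q$ and $\|\alpha\|_1+\|\beta\|_1\le A$. So $S^*=A\,\mathsf Ee$ for a random atom $e$.

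Let $S$ be $A$ times the average of $k$ independent copies of $e$. It has mean $S^*$, and $\mathsf E\|S(\cdot,l)-S^*(\cdot,l)\|_2^2\le A^2/k$ for each $l$. The Hessian of $z\mapsto\ln\sum_xe^{z_x}$ is at most the identity. The expected loss of PI is therefore at most $A^2/(2k)$ nats, which is less than $A^2/k$ bits. □

### 3.2 The evaluator

Fix a finite set $\mathbb V$ of channels with at most $B$ outputs, one of which reveals its input. Define $r$ by Equation 4. For each $V\in\mathbb V$ and $u\in Z(V)$, fix a test $\Psi_V(u)$ with $V\Psi_V(u)=u$. Call a part of an array *close* if it is within distance $r$ of the same part of $\tau$.

The evaluator starts from $f_0^\sigma=f$ for each $f\in\mathcal F$. It performs the following steps for $i=1,\dots,w$.

1. Let $\mathcal G_i$ consist of the constant $1$ and of all the tests
$$g(l)=f^\sigma_{i-1}(v_1,\dots,v_{i-1},l,l_{i+1},\dots,l_w).\tag{6}$$
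Here $f\in\mathcal F$, $(\sigma_1,\dots,\sigma_{i-1})$ is close, $v_j$ is any output of $V_j$, and $l_j$ is any element of $\mathcal L$.

2. Let $V_i$ be a channel of least HI among those $V\in\mathbb V$ such that $W_i^\sigma g\in Z(V)$ for all $g\in\mathcal G_i$ and all close $\sigma_i$. The channel that reveals its input always qualifies. Ties are broken in a fixed order.

3. For each $f\in\mathcal F$ and each close $(\sigma_1,\dots,\sigma_i)$, with $g$ as in Equation 6, define
$$f_i^\sigma(v_1,\dots,v_i,l_{i+1},\dots,l_w)=\Psi_{V_i}(W_i^\sigma g)(v_i).$$

Note that $f_i^\sigma$ depends on $\sigma$ only through $(\sigma_1,\dots,\sigma_i)$.

**Lemma 4.** *With probability at least $1-\delta/2$, the device $\mathbf V=(V_1,\dots,V_w)$ simulates $\mathbf W$ with error $\gamma$. Moreover, $\mathcal G_i$ is determined by $\tau_1,\dots,\tau_{i-1}$, and*

$$\log_2|\mathcal G_i|\le\Gamma:=1+s+w(\ell+\log_2B)+r\big(\ell+\log_2(2N)\big).$$

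*Proof.* Let $\sigma$ be within distance $r$ of $\tau$, so that all its parts are close. By Step 3, applying $V_i$ to the $i$th argument of $f_i^\sigma$ gives the same result as applying $W_i^\sigma$ to the $i$th argument of $f_{i-1}^\sigma$, whatever the other arguments are. Averaging over these arguments gives

$$(V_1,\dots,V_i,W^\sigma_{i+1},\dots,W_w^\sigma)f_i^\sigma=(V_1,\dots,V_{i-1},W^\sigma_i,\dots,W_w^\sigma)f_{i-1}^\sigma.$$

Hence $\mathbf Vf_w^\sigma=\mathbf W^\sigma f$, and Lemma 1 gives the first claim. The second follows by induction on $i$. For the third, count the choices in Equation 6, noting that there are at most $(1+N2^\ell)^r$ close arrays. □

The point of this bound is that $r$ grows only as $\sqrt n$. For any $K\ge1$, we can therefore meet the condition

$$n\ge K\big(\Gamma+\ln(8wQ/\delta)\big).\tag{7}$$

Indeed, $r\le2\sqrt{wQn\Lambda}$. The term involving $r$ is thus at most $n/2$ once $n\ge16K^2wQ\Lambda(\ell+\log_2(2wQn))^2$. So Equation 7 holds for some

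$$n=O\big(K(s+w\log B)\big)+\tilde O\big(K^2Qw\ell^2\Lambda\big).\tag{8}$$

Assume Equation 7 with $K\ge1/\theta^2$ and $\theta\le1$, and condition on $\tau_1,\dots,\tau_{i-1}$. Then $\mathcal G_i$ is fixed and $\tau_i$ is fresh. By Hoeffding's inequality, $\|W_i^\tau g-W_ig\|_\infty\le\theta$ for all $g\in\mathcal G_i$, except with probability $2Q|\mathcal G_i|e^{-2n\theta^2}\le\delta/(4w)$. Changing $r$ entries moves an empirical mean by at most $r/n\le\theta$. With probability at least $1-\delta/4$, we therefore have

$$\|W_i^\sigma g-W_ig\|_\infty\le2\theta\quad\text{for all }i,\ g\in\mathcal G_i\text{ and close }\sigma_i.\tag{9}$$

### 3.3 Bound from the PI

We can now prove the main result.

**Theorem 1.** *For every family $\mathcal F$ of at most $2^s$ tests, there is an evaluator, with unrestricted running time, that uses*

$$n=\mathrm{poly}(Q/\varepsilon)\cdot\Big(s+\tilde O\big(w\ell^2(w+\lambda+\log(1/\delta))\big)\Big)$$

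*samples per operation and input. It outputs models $\mathsf m_1,\dots,\mathsf m_w$ and channels $V_1,\dots,V_w$ with $\mathrm{poly}(Q/\varepsilon)$ outputs each. For every device $\mathbf W$ with independent leakages, with probability at least $1-\delta$:*

*(a) $\mathbf V$ simulates $\mathbf W$ with error $2^{-\lambda}$;*

*(b) $\mathrm{HI}(V_i)\le\mathrm{PI}(W_i;\mathsf m_i)+\varepsilon\le\mathrm{MI}(W_i)+\varepsilon$ for every $i$.*

*Proof.* Choose $\rho=1/\mathrm{poly}(Q/\varepsilon)$ so that the loss in Lemma 2(i) is at most $\varepsilon/2$, and take $\mathbb V$ and $\eta$ from that lemma. Put

$$\theta=\eta/3,\qquad A=Q^2\ln Q/\theta,\qquad k=\lceil4A^2/\varepsilon\rceil,\qquad K=k\,(24A/\varepsilon)^2.$$

Then $K\ge1/\theta^2$, and $K$, $B$ and $\log|\mathbb V|$ are $\mathrm{poly}(Q/\varepsilon)$. Equation 8 gives the stated $n$.

Run the evaluator of Section 3.2. Let $\mathsf m_i$ maximize the empirical value $\mathrm{PI}(W_i^\tau;\mathsf m)$ over $\mathsf m\in\mathcal M(\mathcal G_i)$. By Lemma 4, (a) holds except with probability $\delta/2$.

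Given $\tau_1,\dots,\tau_{i-1}$, the family $\mathcal M(\mathcal G_i)$ is fixed. Each empirical PI is an unbiased average of $Qn$ independent terms with range $3A$. The probability that one of them deviates by more than $\varepsilon/8$ is at most

$$2\,(3Q|\mathcal G_i|)^k\exp\big(-2Qn(\varepsilon/24A)^2\big)\le\delta/(4w),$$

by Equation 7. Except with probability $\delta/4$, the PI of every $\mathsf m_i$ is thus within $\varepsilon/4$ of the best PI in $\mathcal M(\mathcal G_i)$. Assume this event and Equation 9.

Apply Lemma 3 to $W_i$ and $\mathcal G_i$. Since $A^2/k\le\varepsilon/4$, it gives a channel $U$ with

$$\mathrm{MI}(U)\le\mathrm{PI}(W_i;\mathsf m_i)+\varepsilon/2.$$

For $g\in\mathcal G_i$ and close $\sigma_i$, the vector $W_i^\sigma g$ lies in $[0,1]^{\mathcal X}$ and is within $3\theta=\eta$ of $Ug\in Z(U)$. The channel $V$ that Lemma 2 associates with $U$ therefore qualifies in Step 2. Hence

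$$\mathrm{HI}(V_i)\le\mathrm{MI}(V)\le\mathrm{MI}(U)+\varepsilon/2\le\mathrm{PI}(W_i;\mathsf m_i)+\varepsilon.\qquad\square$$

**Additional observation.** Over all profiling sets, the evaluator can output at most $w2^{N\ell}$ different models. They form a family with descriptions of polynomial length, which does not depend on the device. Theorem 1 thus has a consequence that does not mention measurements. For any $I\ge0$ and any device, either some model of this family has PI above $I$ on some operation, or the device is simulated with error $2^{-\lambda}$ by one that leaks at most $I+\varepsilon$ bits per operation. This holds even when the true MI is maximal.

### 3.4 Bound in the random probing model

Restricting $\mathbb V$ to probing channels gives a much smaller sample size.

**Theorem 2.** *For every family $\mathcal F$ of at most $2^s$ tests, there is an evaluator, with unrestricted running time, that uses*

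$$n=O(s/\varepsilon^2)+\tilde O\big(Qw\ell^2(w+\lambda+\log(1/\delta))/\varepsilon^4\big)$$

*samples per operation and input, and outputs $p_1,\dots,p_w$. For every device $\mathbf W$ with independent leakages, with probability at least $1-\delta$, the device $(\mathrm{RP}_{p_1},\dots,\mathrm{RP}_{p_w})$ simulates $\mathbf W$ with error $2^{-\lambda}$, and $p_i\le\Delta(W_i)+\varepsilon$ for every $i$.*

*Proof.* Let $\mathbb V$ consist of the channels $\mathrm{RP}_p$ with $p$ a multiple of $1/\lceil2/\varepsilon\rceil$. Take $\theta=\varepsilon/8$ and $K=1/\theta^2$. Equation 8 gives $n$, and Lemma 4 gives the simulation. Under Equation 9, two entries of $W_i^\sigma g$ differ by at most $\Delta(W_i)+\varepsilon/2$. Since $\mathrm{HI}(\mathrm{RP}_p)=p\log_2Q$, Step 2 selects the least $p$ that qualifies, which is at most $\Delta(W_i)+\varepsilon$. □

The first term cannot be improved, even for an error much larger than $2^{-\lambda}$.

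**Proposition 1.** *Let $s\ge2$ be an integer, $2^\ell\ge8s^3$ and $\varepsilon\le1/4$. For some family of at most $2^s$ tests, every evaluator with the guarantees of Theorem 2, for $\delta=1/3$ and simulation error $\varepsilon/4$, needs $n>s/(160\varepsilon^2)$.*

*Proof.* There are balanced functions $\chi_1,\dots,\chi_{2^s}:\mathcal L\to\{\pm1\}$ whose pairwise correlations are at most $1/s$. To see this, choose random signs on half of $\mathcal L$ and the opposite signs on the other half. A given pair fails with probability at most $\exp(-2^{\ell-1}/(2s^2))\le e^{-2s}$, and there are fewer than $4^s$ pairs. Let $f_j=(1+\chi_j(l_1))/2$.

In device $0$, all leakages are uniform. Device $j$ differs only in that $W_1(l|x_0)=(1+4\varepsilon\chi_j(l))2^{-\ell}$ for one input $x_0$. On device $0$, a correct output has $p_1\le\varepsilon$. On device $j$, changing $x_1$ can move the acceptance probability of $f_j$ by $2\varepsilon$, so a correct output has $p_1\ge3\varepsilon/2$.

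The profiling sets of device $0$ and of a uniformly chosen device $j$ must then be at distance $\mathrm{SD}\ge1/3$. Their chi-squared divergence is

$$\mathsf E_{j,j'}\big(1+16\varepsilon^2\,\mathsf E_l\,\chi_j(l)\chi_{j'}(l)\big)^n-1\le2^{-s}e^{16\varepsilon^2n}+e^{16\varepsilon^2n/s}-1.$$

For $n\le s/(160\varepsilon^2)$ this is less than $4/9$. The divergence is at least $4\,\mathrm{SD}^2$, a contradiction. □

### 3.5 Discussion of the assumptions

First, the size of the tests must be bounded. An evaluator for all tests would work for the family of Proposition 1 with $s=\lfloor2^{\ell/3}/2\rfloor$. It would thus need $2^{\Omega(\ell)}$ samples.

Second, independence cannot simply be dropped. Consider a device that reveals all of $\mathbf x$ with probability $1/(10N)$ and is silent otherwise. It stays silent during $N$ executions with probability at least $9/10$. Yet a fixed test has advantage $1/(10N)$ against it, whatever the masking order.

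Third, each test sees a single trace. Section 4 lets the adversary add up scores over many traces. Arbitrary combinations of traces cannot be allowed, even with a short program and little memory.

**Proposition 2.** *Let $Q=2$, let $k$ be the least integer with $2^k\ge20N^2$, and let $\ell=2k+2$. There is a random device with independent leakages whose profiling set is within statistical distance $1/10$ of that of a device leaking nothing. A fixed adversary with $O(wk)$ bits of memory recovers all intermediate values of its first execution, with probability at least $9/10$, from $O(N^2\log(2w))$ traces.*

*Proof.* Choose a uniformly random function $F:\{0,1\}^k\to\{0,1\}$. On input $x$, each operation leaks $(a,F(a)\oplus x,a',F(a'))$ with fresh uniform $a,a'$. The $2N$ addresses in the profiling set are distinct except with probability $2N^2/2^k\le1/10$. When they are distinct, the remaining bits are uniform and independent.

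The adversary stores the first trace. He then waits for each of its $w$ addresses $a$ to reappear as an address $a'$, which reveals $F(a)$ and hence $x$. After $\lceil2^k\ln(10w)\rceil$ more traces, all of them have reappeared with probability at least $9/10$. □

## 4 Application to masked implementations

An implementation maps a secret $y$ to a distribution of intermediate values $\mathbf x$. Let $P_y$ and $\tilde P_y$ be the resulting distributions of real and hypothetical traces. In this section we assume that the conclusions of Theorem 1 or Theorem 2 hold. Averaging Equation 1 over $\mathbf x$ gives, for each $f\in\mathcal F$,

$$|\mathsf E_{P_y}f-\mathsf E_{\tilde P_y}\tilde f|\le\gamma\quad\text{for all }y.\tag{10}$$

We write $\mathrm{PI}_i=\mathrm{PI}(W_i;\mathsf m_i)$ for the models of Theorem 1.

The *thresholds* of a real function $S$ of the trace are the tests $\mathbb 1[S>t]$. There are at most $2^{w\ell}+1$ of them. So $s=s_0+w\ell+1$ covers the thresholds of all functions with an $s_0$-bit description.

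### 4.1 Full circuits

Call a circuit $(p,\kappa)$-*random probing secure* if, when every operation leaks through $\mathrm{RP}_p$, the traces of any two secrets are within statistical distance $\kappa$.

**Corollary 1.** *Let the circuit be $(p,\kappa)$-random probing secure. Suppose that $\mathrm{PI}_i+\varepsilon\le2p^2/Q^2$ for all $i$ in Theorem 1, or that $p_i\le p$ for all $i$ in Theorem 2. Then $\mathrm{SD}(\tilde P_y,\tilde P_{y'})\le\kappa$ for all secrets $y,y'$, and every $f\in\mathcal F$ distinguishes $P_y$ from $P_{y'}$ with advantage at most $\kappa+2^{1-\lambda}$.*

*Proof.* We apply the reduction of Duc, Dziembowski and Faust [7] to the hypothetical device. Let $\bar V_i$ be the output distribution of $V_i$ on a uniform input. In the first case, Pinsker's inequality gives

$$1-\sum_v\min_xV_i(v|x)\le\sum_x\mathrm{SD}\big(V_i(\cdot|x),\bar V_i\big)\le Q\sqrt{\mathrm{HI}(V_i)/2}\le p.$$

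In the second case, the left-hand side equals $p_i\le p$. In both cases $V_i(\cdot|x)=(1-p)\nu+p\nu_x$ for some distributions $\nu$ and $\nu_x$. The output of $V_i$ can thus be generated from that of $\mathrm{RP}_p$, which proves the first claim. The second follows from Equation 10. □

Known compilers achieve a constant $p$ and $\kappa=2^{-\lambda}$, with $w$ polynomial in $\lambda$ and in the size of the unprotected circuit [1, 3]. Over a fixed field, a small constant PI per operation then certifies an advantage of at most $3\cdot2^{-\lambda}$, from polynomially many measurements.

### 4.2 Amplification of the PI

We next show that the HI of the hypothetical device bounds the PI of models of the whole trace. No leakage assumption is needed beyond independence.

**Corollary 2.** *Let the secret $Y$ be uniform on $\mathcal Y$, and let $\mathrm{HI}(Y)$ be its mutual information with the hypothetical trace. Let $\mathsf M(y|\cdot)$ be a model of the real trace whose thresholds lie in $\mathcal F$ for every $y$. Then its PI on $Y$ satisfies*

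$$\mathrm{PI}(\mathsf M)\le\mathrm{HI}(Y)+(3|\mathcal Y|+\lambda)2^{-\lambda}.$$

*In particular, let $\mathbf x$ be a uniform additive sharing of $Y$ in an abelian group of order $Q$. Then, in the setting of Theorem 1,*

$$\mathrm{PI}(\mathsf M)\le\frac{Q-1}{\ln2}\prod_{i=1}^w\big(2\ln2\cdot(\mathrm{PI}_i+\varepsilon)\big)+(3Q+\lambda)2^{-\lambda}.$$

*Proof.* We work in nats and may assume that the PI is finite. Let $P$ and $\tilde P$ be the averages of $P_y$ and $\tilde P_y$ over $y$. The functions $\psi_y=|\mathcal Y|\,\mathsf M(y|\cdot)$ average to $1$. So $\mathrm{PI}(\mathsf M)$ is the average over $y$ of

$$\begin{aligned}\mathsf E_{P_y}\ln\psi_y-\mathsf E_P(\psi_y-1)={}&\int_1^{|\mathcal Y|}\Big(\frac{P_y(\psi_y>t)}t-P(\psi_y>t)\Big)dt\\&+\int_0^1\Big(P(\psi_y\le t)-\frac{P_y(\psi_y\le t)}t\Big)dt.\end{aligned}$$

Write the same identity for $\tilde P_y$, $\tilde P$ and their likelihood ratio. Its left-hand side is $D_{KL}(\tilde P_y\|\tilde P)$, whose average is $\mathrm{HI}(Y)$ (this integral representation is standard [26]). For each $t$, its integrand is the largest value that any test can give in place of the threshold event. In particular, it is non-negative.

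By Equation 10, the real integrand exceeds the hypothetical one by at most $\gamma(1+1/t)$. For $t<\gamma$, we instead bound the real integrand by $1$. The total excess is at most

$$\gamma\big(1+|\mathcal Y|+\ln|\mathcal Y|+\lambda\ln2\big)\text{ nats}\ \le\ \gamma\,(3|\mathcal Y|+\lambda)\text{ bits}.$$

For a sharing of a uniform secret, the shares are independent and uniform. Given the hypothetical trace, the posterior $\pi$ of $Y$ is the convolution of the posteriors $\pi_i$ of the shares, which are independent random distributions. Let $\upsilon$ be the uniform distribution. We bound the divergence by the chi-squared divergence, and use Parseval's identity over the non-trivial characters $\omega$ and then Pinsker's inequality:

$$D_{KL}(\pi\|\upsilon)\le\sum_{\omega}\prod_i|\hat\pi_i(\omega)|^2\le(Q-1)\prod_i\|\pi_i-\upsilon\|_1^2\le(Q-1)\prod_i2D_{KL}(\pi_i\|\upsilon).$$

Take expectations, convert to bits and apply Theorem 1(b). □

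### 4.3 Attacks with many traces

Standard profiled attacks compute a score for each key candidate on each trace, and add the scores. Comparing two candidates amounts to comparing a sum of score differences with a threshold. We now bound such attacks.

A trace may here include a public input $z$ from a finite set, such as a plaintext, which is also part of the hypothetical trace. Equation 10 remains valid for a test chosen in $\mathcal F$ as a function of $z$, since we can condition on $(z,\mathbf x)$.

**Corollary 3.** *Let $S(z,\cdot)$ be a real score whose thresholds lie in $\mathcal F$ for every $z$. Given $q$ independent and identically distributed traces, an attack accepts if the sum of their scores exceeds a constant. For any two secrets, labeled $0$ and $1$, and every $q$,*

$$\Pr\nolimits_1(\mathrm{accept})-\Pr\nolimits_0(\mathrm{accept})\le\mathrm{SD}\big(\tilde P_0^{\otimes q},\tilde P_1^{\otimes q}\big)+q\,2^{1-\lambda}.$$

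*Proof.* Let $c_1<\dots<c_J$ be the values of $S$, and put $a_j=\min(1,P_0(S\ge c_j)+\gamma)$. This sequence is non-increasing and $a_1=1$.

Order the hypothetical traces by decreasing likelihood ratio. By the Neyman–Pearson lemma, this gives a randomized statistic $\zeta$, uniform on $[0,1]$ under $\tilde P_0$, such that each event $\zeta\le a$ is a most powerful test of level $a$ against $\tilde P_1$. Let $\tilde S=c_j$ for the largest $j$ with $\zeta\le a_j$.

The test that simulates $\mathbb 1[S\ge c_j]$ has level at most $a_j$ and power at least $P_1(S\ge c_j)-\gamma$. Hence, for all $j$,

$$\tilde P_0(\tilde S\ge c_j)\le P_0(S\ge c_j)+\gamma,\qquad\tilde P_1(\tilde S\ge c_j)\ge P_1(S\ge c_j)-\gamma.$$

Now replace the $q$ real scores by independent copies of $\tilde S$, one at a time. Given the other scores, acceptance is an upper threshold event for the score being replaced. Each replacement thus raises the acceptance probability by at most $\gamma$ under secret $0$, and lowers it by at most $\gamma$ under secret $1$. The final attack only uses hypothetical traces. □

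Under the hypotheses of Corollary 1, the advantage is at most $q(\kappa+2^{1-\lambda})$. With $\kappa=2^{-\lambda}$, such an attack needs $\Omega(2^\lambda)$ traces to reach a constant advantage.

## 5 Conclusions

For arbitrary high-dimensional leakages, security against all tests cannot be certified from a feasible amount of data. We have shown that, with independent leakages and a bound on the size of the adversary's model, masking proofs can nevertheless be used with measured quantities. The evaluator builds a hypothetical device whose HI is at most $\varepsilon$ above a PI that he actually achieves. Statistical distance and mutual information bounds for that device then apply to the attacks considered here, up to an exponentially small error.

Two limitations separate this result from laboratory use, and we report no experiments. The polynomial in $Q/\varepsilon$ of Theorem 1 has a large degree, which we have not optimized. The evaluator also searches exponentially large families, and its models may take time exponential in $w$ to evaluate. For this reason our results do not imply the "dream" XOR lemma for circuits of bounded size [12]. Finding useful test families for which the evaluator can be made efficient is a natural next step.

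## References

1. P. Ananth, Y. Ishai, and A. Sahai, *Private circuits: A modular approach*, CRYPTO 2018.
2. S. Belaïd, G. Cassiers, C. Mutschler, M. Rivain, T. Roche, F.-X. Standaert, and A. R. Taleb, *SoK: A methodology to achieve provable side-channel security in real-world implementations*, IACR Communications in Cryptology, 2(1), 2025.
3. S. Belaïd, J.-S. Coron, E. Prouff, M. Rivain, and A. R. Taleb, *Random probing security: Verification, composition, expansion and new constructions*, CRYPTO 2020.
4. O. Bronchain, J. M. Hendrickx, C. Massart, A. Olshevsky, and F.-X. Standaert, *Leakage certification revisited: Bounding model errors in side-channel security evaluations*, CRYPTO 2019.
5. A. Chowdhury, A. Roy, C. Brunetta, and E. Oswald, *Leakage certification made simple*, CRYPTO 2024.
6. M. Dudík, S. J. Phillips, and R. E. Schapire, *Maximum entropy density estimation with generalized regularization and an application to species distribution modeling*, JMLR, 8, 2007.
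7. A. Duc, S. Dziembowski, and S. Faust, *Unifying leakage models: From probing attacks to noisy leakage*, EUROCRYPT 2014.
8. A. Duc, S. Faust, and F.-X. Standaert, *Making masking security proofs concrete*, EUROCRYPT 2015.
9. C. Dwork and P. Tankala, *Supersimulators*, arXiv:2509.17994.
10. F. Durvaux, F.-X. Standaert, and N. Veyrat-Charvillon, *How to certify the leakage of a chip?*, EUROCRYPT 2014.
11. N. Geier, *A tight computational indistinguishability bound for product distributions*, TCC 2022.
12. O. Goldreich, N. Nisan, and A. Wigderson, *On Yao's XOR-lemma*, ECCC TR95-050, 1995.
13. P. Gopalan, M. Prabhakaran, and P. Tankala, *Universal hardness from masking channels*, arXiv:2611.05296.
14. L. Hu and S. Vadhan, *Generalized and unified equivalences between hardness and pseudoentropy*, arXiv:2507.05972.
15. R. Impagliazzo, *Hard-core distributions for somewhat hard problems*, FOCS 1995.
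16. R. Impagliazzo, R. Jaiswal, and V. Kabanets, *Approximate list-decoding of direct product codes and uniform hardness amplification*, SIAM J. Computing, 39, 2009.
17. L. A. Levin, *One-way functions and pseudorandom generators*, Combinatorica, 7, 1987.
18. C. Marcussen, A. Putterman, and S. Vadhan, *Characterizing the distinguishability of product distributions through multicalibration*, CCC 2025.
19. K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Information Theory, 32, 1986.
20. L. Masure, G. Cassiers, J. M. Hendrickx, and F.-X. Standaert, *Information bounds and convergence rates for side-channel security evaluators*, IACR TCHES, 2023(3).
21. L. Masure and F.-X. Standaert, *Prouff and Rivain's formal security proof of masking, revisited*, CRYPTO 2023.
22. U. Maurer and S. Tessaro, *A hardcore lemma for computational indistinguishability: Security amplification for arbitrarily weak PRGs with optimal stretch*, TCC 2010.
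23. C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, 1989.
24. E. Prouff and M. Rivain, *Masking against side-channel attacks: A formal security proof*, EUROCRYPT 2013.
25. M. Renauld, F.-X. Standaert, N. Veyrat-Charvillon, D. Kamel, and D. Flandre, *A formal study of power variability issues and side-channel attacks for nanoscale devices*, EUROCRYPT 2011.
26. I. Sason and S. Verdú, *f-divergence inequalities*, IEEE Trans. Information Theory, 62, 2016.
27. J. Steinberger and Z. Zhang, *Products of distinguisher hulls*, arXiv:2611.26169.
28. L. Trevisan, *List-decoding using the XOR lemma*, FOCS 2003.
29. S. Vadhan and C. J. Zheng, *Characterizing pseudoentropy and simplifying pseudorandom generator constructions*, STOC 2012.
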